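\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\IEEEoverridecommandlockouts
\usepackage{amsmath,amssymb,framed,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}

\title{\LARGE \bf
Attainable Weighted Average Energy Controllability Scores:\\
Sharp Bounds on Task Dependence in Linear Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The weighted average energy controllability score (W-AECS) ranks the nodes of a linear network for an intervention task, which enters through a weighting matrix. In this paper, we ask how far the task can move the score. As the weight ranges over the positive definite matrices, the scores fill a union of open faces of the simplex, so there is a largest number $\kappa$ of nodes that can be given arbitrary positive shares. We bound $\kappa$ for $n$-node networks in which the horizon times the largest absolute column sum of the system matrix is at most $\Gamma$. If $(m-1)\pi<\Gamma<m\pi$ for an integer $m\ge1$, the least possible value of $\kappa$ is exactly $\lceil n/m\rceil$. Up to absolute constants, the least value is $1+n/(1+\Gamma)^{2/3}$ among cooperative networks and $1+n/(1+\Gamma)^{1/2}$ among networks with real spectrum. In particular, the threshold in $\Gamma$ at which the score can become independent of the task is $(n-1)\pi$ in general, and is of order $n^{3/2}$ and $n^2$ in the two subclasses. For weight-balanced Laplacian dynamics, every feasible allocation is a W-AECS at every horizon.
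\end{abstract}

\section{Introduction}

Decisions on where to intervene in a network often have to be made without a reliable design of the input signal. Controllability scores support such decisions by distributing a virtual actuation budget over the nodes so that a function of the controllability Gramian is optimized \cite{ST,SK}. The volumetric controllability score (VCS) and the average energy controllability score (AECS) are obtained in this way, and they depend only on the network and the horizon.

Sato \cite{Sato} introduced a third ingredient, the task. The weighted average energy controllability score (W-AECS) minimizes the expected energy of a random state transition, whose second moment acts as a weighting matrix. For positive definite weights, the score exists and is unique for almost all horizons. It has since been interpreted through randomized interventions \cite{SatoOp}. In the brain-network experiment of \cite{Sato}, a task aimed at five regions favored by VCS moved exactly those regions to the top of the ranking.

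This experiment raises a basic question: how much of W-AECS is decided by the task, and how much by the network? If suitable tasks produce every ranking, then a ranking is informative only to the extent that its task is justified. If all tasks produce the same ranking, then there is no need to model the task. We show that both extremes occur, and we determine how strongly a network can restrict the influence of the task.

To this end, we call an allocation \emph{attainable} if it is a W-AECS for some positive definite weight, and we let $\kappa$ be the largest number of positive entries of an attainable allocation. The task can then assign arbitrary positive shares to some set of $\kappa$ nodes, and the attainable set has dimension $\kappa-1$. We relate $\kappa$ to the dimensionless quantity $\gamma=T\|A\|_1$, where $T$ is the horizon and $\|A\|_1$ is the largest out-strength of a node, including its self-loop.

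Earlier results determine $\kappa$ in special cases. VCS is uniform for symmetric and skew-symmetric system matrices \cite[Theorems~2 and~3]{SK}, which implies $\kappa=n$ for these matrices (Remark~\ref{rem:vcs}). Controllability scoring is also an instance of optimal experimental design \cite{SatoOED}, where the relation between optimality, admissibility, and support is classical \cite[Chapter~10]{Puk}. Results of de la Garza type give conditions under which a small support suffices for a design \cite{DLY}. Here we need the opposite kind of statement, namely that some optimal allocation has a large support. Trade-offs between control energy and the number of actuated nodes were established in \cite{PZB}, but they concern the cost of an actuator set and do not describe the range of an optimizer. To our knowledge, the attainable set of W-AECS has not been studied.

The contributions of this paper are the following.
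\begin{enumerate}
\item We construct, for every network, a task whose score satisfies a Bernstein-type inequality: in the norm defined by the optimal Gramian, differentiation of adjoint trajectories has norm at most $\|A\|_1+\varepsilon$, for any given $\varepsilon>0$. All of our lower bounds follow from this construction.

\item We prove that $\gamma<m\pi$ implies $\kappa\ge\lceil n/m\rceil$, and we construct networks with $\kappa=\lceil n/m\rceil$ and $\gamma$ arbitrarily close to $(m-1)\pi$. Hence a score that is independent of the task requires $\gamma\ge(n-1)\pi$, and this constant is optimal for every $n$. A node-wise version shows that all feasible allocations are attainable for weight-balanced Laplacian dynamics.

\item We show that network structure changes the exponent of $\gamma$. Cooperative networks satisfy $\kappa\ge n/(1+\frac32\gamma^{2/3})$, and networks with real spectrum satisfy $\kappa\ge n/(1+7\gamma^{1/2})$. Together with $\kappa\ge1$, both bounds are optimal up to absolute constants. The second also holds for all directed Laplacian dynamics, for which we do not determine the optimal order.
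\end{enumerate}

Section~\ref{sec:pre} recalls W-AECS and describes the attainable set. Section~\ref{sec:lower} proves the lower bounds on $\kappa$. Section~\ref{sec:extremal} constructs networks that match them. Section~\ref{sec:conc} gives concluding remarks.

{\bf Notations:}
We write $\ii$ for the imaginary unit, $e_i$ for the $i$th standard basis vector, and $\one$ for the vector of ones. For a vector $v$, $|v|$ and $\|v\|_1$ are its Euclidean and $\ell^1$ norms, and $\supp v:=\{i\mid v_i\ne0\}$. For functions, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2([0,T])$. For a matrix $X$, $X^*$ is the conjugate transpose, and $\|X\|_1$, $\|X\|_2$, and $\|X\|_{\rm F}$ are the largest absolute column sum, the spectral norm, and the Frobenius norm. The symbols $\succeq$ and $\succ$ refer to the Loewner order. For $s>0$, $\nu(X,s)$ is the number of singular values of $X$ that are at least $s$. By the min-max principle, it is the largest dimension of a subspace on which $|Xv|\ge s|v|$, and
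\begin{equation}
\begin{aligned}
\nu(X,s)&\le\|X\|_{\rm F}^2/s^2,\\
\nu(X+X',s+s')&\le\nu(X,s)+\nu(X',s').
\end{aligned}
\label{eq:nu}
\end{equation}

\section{Preliminaries}\label{sec:pre}

We consider the network $\dot x=Ax$ with $A=(a_{ij})\in\Real^{n\times n}$ and $n\ge2$, where $a_{ij}$ is the weight of the edge from node $j$ to node $i$. We fix a horizon $T>0$ and put
\[
\gamma:=T\|A\|_1 .
\]
The network is \emph{cooperative} if $a_{ij}\ge0$ for $i\ne j$. It is \emph{Laplacian} if, in addition, $A\one=0$. A Laplacian network is \emph{weight-balanced} if $\one^\top A=0$, as is the case for undirected graphs.

\subsection{Weighted average energy controllability score}

Let $\Delta_n$ be the probability simplex. An allocation $p\in\Delta_n$ defines the virtual system $\dot x=Ax+\diag(\sqrt{p_1},\dots,\sqrt{p_n})u$, whose Gramian is
\[
W(p):=\sum_{i=1}^np_iW_i,\qquad
W_i:=\int_0^Te^{At}e_ie_i^\top e^{A^\top t}\,{\rm d}t .
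\]
Let $X_T:=\{p\in\Real^n\mid W(p)\succ O\}$. This set is open and convex, and it contains every vector with positive entries. A \emph{task} is a matrix $M\succ O$, and a W-AECS for $M$ is an optimal solution of the following problem \cite{Sato}.
\begin{framed}
\begin{equation}
\begin{aligned}
&\text{minimize}&&J(p):=\tr\left(W(p)^{-1}M\right)\\
&\text{subject to}&&p\in X_T\cap\Delta_n.
\end{aligned}
\label{eq:problem}
\end{equation}
\end{framed}
\noindent
Here, $M$ is the second moment of $x_T-e^{AT}x_0$, where $x_0$ and $x_T$ are the initial and terminal states. Every $M\succ O$ arises in this way, for example from $x_T=0$ and a centered Gaussian $x_0$ with covariance $e^{-AT}Me^{-A^\top T}$. Problem~\eqref{eq:problem} has a solution, which is unique for almost all $T$ \cite[Lemma~1 and Corollary~1]{Sato}. Our results do not use uniqueness and hold for every $T>0$.

An \emph{adjoint trajectory} is a function $y(t)=e^{A^\top t}\eta$ with $\eta\in\Real^n$. It satisfies
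\begin{equation}
\eta^\top W_i\eta=\|y_i\|^2,\qquad \dot y_i=(Ae_i)^\top y.
\label{eq:adjoint}
\end{equation}

\subsection{Attainable scores}

Let $\mathcal P(A,T)$ be the set of allocations that solve Problem~\eqref{eq:problem} for at least one task, and define
\[
\kappa=\kappa(A,T):=\max\{\#\supp p\mid p\in\mathcal P(A,T)\}.
\]
The next lemma is the equivalence theorem for linear design criteria, together with a standard consequence \cite{Puk}.

\begin{lemma}\label{lem:face}
An allocation $p\in X_T\cap\Delta_n$ is attainable if and only if there exists $Y\succ O$ such that
\begin{equation}
\tr(YW_i)=\max_j\tr(YW_j)\quad\text{for all }i\in\supp p.
\label{eq:opt}
\end{equation}
In this case, every $q\in X_T\cap\Delta_n$ with $\supp q\subseteq\supp p$ is a W-AECS for the task $M=W(q)YW(q)$.
\end{lemma}
\begin{proof}
The function $J$ is convex on the open set $X_T$, and $\partial J/\partial p_i=-\tr(YW_i)$ with $Y=W(p)^{-1}MW(p)^{-1}$. Thus $p$ is optimal if and only if $\nabla J(p)^\top(e_j-p)\ge0$ for all $j$, which is \eqref{eq:opt}. For fixed $p$, the map $M\mapsto Y$ is a bijection of the positive definite cone. Finally, \eqref{eq:opt} remains true when the support is reduced.
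\end{proof}

The kernel of $W(p)$ depends only on $\supp p$ for $p\in\Delta_n$. Hence $\mathcal P(A,T)$ is a union of relatively open faces of $\Delta_n$, and its dimension is $\kappa-1$. In particular, $\kappa=n$ if and only if every feasible allocation is attainable, and $\kappa=1$ if and only if $\mathcal P(A,T)$ is a single point. In the latter case we say that the score is \emph{independent of the task}.

\begin{remark}\label{rem:vcs}
VCS maximizes $\log\det W(p)$, and its optimality condition is \eqref{eq:opt} with $Y=W(p)^{-1}$. It is therefore attainable on every network, with the task $M=W(p)$. Since AECS corresponds to $M=I$, any restriction on $\mathcal P(A,T)$ applies to both standard scores.
\end{remark}

\section{Lower Bounds on Task Dependence}\label{sec:lower}

We first find an attainable allocation for which the signals $y_i$, $i\in\supp p$, cannot oscillate rapidly. These signals range over an $n$-dimensional space, while a single node carries only a limited number of slowly varying modes on $[0,T]$. The support must therefore be large.

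\subsection{A self-consistent task}

The task in the following proof emphasizes the directions in which the desired inequality is most violated. These directions depend on the score, so we look for a fixed point.

\begin{theorem}\label{thm:task}
Let $b_1,\dots,b_n\in\Real^n$ satisfy $\|b_i\|_1<1$. Then there exists $p\in\mathcal P(A,T)$ such that every adjoint trajectory satisfies
\begin{equation}
\sum_{i=1}^np_i\|b_i^\top y\|^2\le\sum_{i=1}^np_i\|y_i\|^2.
\label{eq:bernstein}
\end{equation}
\end{theorem}
\begin{proof}
Put $\theta:=\max_i\|b_i\|_1$ and $\beta:=(\log n)/(1-\theta^2)$. Define
\[
N_i:=\int_0^Te^{At}b_ib_i^\top e^{A^\top t}\,{\rm d}t,\qquad
N(p):=\sum_ip_iN_i .
\]
Then \eqref{eq:bernstein} means $N(p)\preceq W(p)$. For $Y\succeq O$, the function $v\mapsto(\int_0^Tv^\top e^{A^\top t}Ye^{At}v\,{\rm d}t)^{1/2}$ is a seminorm. Expanding $b_i$ in the standard basis gives
\begin{equation}
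\tr(YN_i)\le\theta^2\max_j\tr(YW_j).
\label{eq:triangle}
\end{equation}

For $p\in X_T\cap\Delta_n$, define the continuous functions
\begin{align*}
Z(p)&:=W(p)^{-1/2}N(p)W(p)^{-1/2}\succeq O,\\
E(p)&:=e^{\beta Z(p)}/\tr e^{\beta Z(p)},\\
Y(p)&:=W(p)^{-1/2}E(p)W(p)^{-1/2}\succ O,
\end{align*}
and $g_i(p):=\tr(Y(p)W_i)\ge0$. Note that $p^\top g(p)=\tr E(p)=1$. The entropy $-\tr(E\log E)$ is at most $\log n$, and hence
\begin{align*}
\beta\tr(EZ)&=\log\tr e^{\beta Z}+\tr(E\log E)\\
&\ge\beta\lambda_{\max}(Z)-\log n.
\end{align*}
Since $\tr(EZ)=\tr(Y(p)N(p))$, inequality \eqref{eq:triangle} yields
\begin{equation}
\lambda_{\max}(Z(p))\le\theta^2\max_jg_j(p)+1-\theta^2.
\label{eq:Zbound}
\end{equation}
It now suffices to find $p\in X_T\cap\Delta_n$ with $\max_jg_j(p)\le1$. Indeed, $p^\top g(p)=1$ then gives \eqref{eq:opt} for $Y(p)$, and \eqref{eq:Zbound} gives $N(p)\preceq W(p)$.

For $0<\delta\le1/2$, let $C_\delta:=(1-\delta)\Delta_n+\delta\one/n\subset X_T$, and let $\Pi_\delta$ be the Euclidean projection onto $C_\delta$. We use the standard existence argument for variational inequalities \cite{HS}. By Brouwer's theorem, $p\mapsto\Pi_\delta(p+g(p))$ has a fixed point $p^\delta\in C_\delta$, and this point satisfies $(q-p^\delta)^\top g(p^\delta)\le0$ for all $q\in C_\delta$. Taking $q=(1-\delta)e_j+\delta\one/n$, we obtain
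\begin{equation}
\max_jg_j(p^\delta)\le(1-\delta)^{-1}\le2.
\label{eq:gdelta}
\end{equation}

It remains to keep $p^\delta$ away from the boundary of $X_T$. By \eqref{eq:Zbound} and \eqref{eq:gdelta}, $O\preceq Z(p^\delta)\preceq2I$. Thus $E(p^\delta)\succeq cI$ with $c:=e^{-2\beta}/n$, and
\[
2\ge\tr\left(Y(p^\delta)W(\one/n)\right)
\ge c\tr\left(W(p^\delta)^{-1}W(\one/n)\right).
\]
Consequently, $W(p^\delta)\succeq(c/2)W(\one/n)\succ O$ for all $\delta$. Any limit point $p$ of $p^\delta$ as $\delta\downarrow0$ therefore lies in $X_T\cap\Delta_n$. By continuity and \eqref{eq:gdelta}, it satisfies $\max_jg_j(p)\le1$.
\end{proof}

\subsection{A node-wise bound}

We count slow modes with a form of Wirtinger's inequality. Its use to compare a time span with a Lipschitz constant is familiar from bounds on the periods of differential equations \cite{LY}.

\begin{lemma}\label{lem:wirtinger}
For every integer $m\ge1$, there is a subspace $\mathcal F_m\subset C^1([0,T];\Real)$ of codimension at most $m$ such that
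\[
\langle f,\dot f\rangle=0,\qquad
\|\dot f\|\ge\frac{m\pi}{T}\|f\|\qquad(f\in\mathcal F_m).
\]
\end{lemma}
\begin{proof}
The functions $e^{\ii\pi\ell t/T}$ with $\ell\equiv m\pmod2$ form an orthogonal basis of the complex space $L^2([0,T])$. Let $\mathcal F_m$ consist of the functions with $f(T)=(-1)^mf(0)$ whose coefficients in this basis vanish for $|\ell|<m$. There are $m-1$ such indices, and opposite indices have conjugate coefficients. Hence we have imposed $m$ real conditions in total. The boundary condition gives $2\langle f,\dot f\rangle=f(T)^2-f(0)^2=0$. It also removes the boundary term in integration by parts, so the $\ell$th coefficient of $\dot f$ is $\ii\pi\ell/T$ times that of $f$. Parseval's identity finishes the proof.
\end{proof}

For each node, put $r_i:=\sum_{j\ne i}|a_{ji}|$ and
\begin{equation}
m_i:=1+\left\lfloor\frac T\pi\sqrt{\max\{r_i^2-a_{ii}^2,0\}}\right\rfloor.
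\label{eq:mi}
\end{equation}

\begin{theorem}\label{thm:node}
For every $A$ and $T>0$, there exists $p\in\mathcal P(A,T)$ with
\[
\sum_{i\in\supp p}m_i\ge n.
\]
In particular, if $\gamma<m\pi$ for an integer $m$, then $\kappa\ge\lceil n/m\rceil$.
\end{theorem}
\begin{proof}
By \eqref{eq:mi}, we can choose $s_i>r_i$ with $s_i^2<a_{ii}^2+m_i^2\pi^2/T^2$. Apply Theorem~\ref{thm:task} to $b_i=(Ae_i-a_{ii}e_i)/s_i$. By \eqref{eq:adjoint}, we obtain an attainable $p$ such that
\begin{equation}
\sum_ip_i\frac{\|\dot y_i-a_{ii}y_i\|^2}{s_i^2}\le\sum_ip_i\|y_i\|^2
\label{eq:nodebern}
\end{equation}
for all adjoint trajectories.

Suppose that $\sum_{i\in\supp p}m_i<n$. Then some nonzero adjoint trajectory satisfies $y_i\in\mathcal F_{m_i}$ for all $i\in\supp p$. For these $i$, Lemma~\ref{lem:wirtinger} gives
\[
\|\dot y_i-a_{ii}y_i\|^2=\|\dot y_i\|^2+a_{ii}^2\|y_i\|^2\ge s_i^2\|y_i\|^2,
\]
with strict inequality when $y_i\ne0$. Since $W(p)\succ O$, we have $y_i\ne0$ for some $i\in\supp p$. This contradicts \eqref{eq:nodebern}.

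If $\gamma<m\pi$, then $Tr_i/\pi<m$, and hence $m_i\le m$ for all $i$. This proves the last assertion.
\end{proof}

\begin{corollary}\label{cor:balanced}
If $r_i\le|a_{ii}|$ for all $i$, then $\mathcal P(A,T)=X_T\cap\Delta_n$ for every $T>0$. This holds for all weight-balanced Laplacian networks.
\end{corollary}
\begin{proof}
All $m_i$ equal one, so $\kappa=n$. A weight-balanced Laplacian network has $r_i=|a_{ii}|$.
\end{proof}

\subsection{Cooperative, real-spectrum, and Laplacian networks}

Stronger bounds follow once we also use the fact that differentiation is skew-symmetric up to boundary terms.

\begin{lemma}\label{lem:D}
Let $\alpha>\|A\|_1$. There exist an integer $k$ with $1\le k\le\kappa$ and a real matrix $D$ similar to $A^\top$ such that:
\begin{enumerate}
\item[(a)] $\|D\|_2\le\alpha$;
\item[(b)] $H:=(D+D^\top)/2$ has at most $k$ positive and at most $k$ negative eigenvalues;
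\item[(c)] $n\le km+\nu(D,m\pi/T)$ for every integer $m\ge1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take $p$ from Theorem~\ref{thm:task} with $b_i=Ae_i/\alpha$. Set $k:=\#\supp p$ and $D:=W(p)^{1/2}A^\top W(p)^{-1/2}$. For an adjoint trajectory $y$ and $\xi:=W(p)^{1/2}y(0)$, we have
\begin{gather*}
|\xi|^2=\sum_ip_i\|y_i\|^2,\qquad
|D\xi|^2=\sum_ip_i\|\dot y_i\|^2,\\
\xi^\top H\xi=\frac12\sum_ip_i\left(y_i(T)^2-y_i(0)^2\right).
\end{gather*}
Thus (a) is \eqref{eq:bernstein}. The last identity expresses $H$ as a difference of two positive semidefinite matrices of rank at most $k$, which gives (b). Finally, the conditions $y_i\in\mathcal F_m$, $i\in\supp p$, define a subspace of dimension at least $n-km$ on which $|D\xi|\ge(m\pi/T)|\xi|$. This gives (c).
\end{proof}

We also need a matrix form of Matsaev's weak-type estimate for triangular operators \cite{GK}. The short proof follows Helson's argument for the conjugate function; see \cite{Ran} for its noncommutative version.

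\begin{lemma}\label{lem:weak}
Let $F\in\mathbb C^{n\times n}$ be upper triangular with real diagonal and $F+F^*\succeq O$. Then $\nu(F,s)\le4\tr(F)/s$ for all $s>0$.
\end{lemma}
\begin{proof}
The diagonal entries $f_j$ of $F$ are nonnegative, so $G:=F(sI+F)^{-1}$ is well defined. For $x=(sI+F)v$,
\[
\operatorname{Re}x^*Gx=s\operatorname{Re}v^*Fv+|Fv|^2\ge|Gx|^2.
\]
Summing over an orthonormal basis of vectors $x$ gives
\[
\|G\|_{\rm F}^2\le\tr G=\sum_j\frac{f_j}{s+f_j}\le\frac{\tr F}{s}.
\]
If $|Fv|\ge s|v|$, then $|x|\le2|Fv|=2|Gx|$. Hence $\nu(F,s)\le\nu(G,1/2)\le4\|G\|_{\rm F}^2$.
\end{proof}

\begin{theorem}\label{thm:structured}
For every $T>0$, the following statements hold.
\begin{enumerate}
\item[(i)] Every network satisfies $\kappa\|A\|_1\ge|\tr A|$.
\item[(ii)] If $\tr(A^2)\ge0$, and in particular if the network is cooperative, then
\[
\kappa\ge\frac{n}{1+\frac32\gamma^{2/3}}.
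\]
\item[(iii)] If all eigenvalues of $A$ are real, or if the network is Laplacian, then
\[
\kappa\ge\frac{n}{1+7\gamma^{1/2}}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Take $\alpha$, $k$, $D$, and $H$ as in Lemma~\ref{lem:D}. We prove each bound with $k$, $\alpha$, and $T\alpha$ in place of $\kappa$, $\|A\|_1$, and $\gamma$. The theorem follows by using $k\le\kappa$ and letting $\alpha\downarrow\|A\|_1$.

(i) Let $H=H_+-H_-$ be the decomposition into positive and negative parts. By (a) and (b), $0\le\tr H_\pm\le k\alpha$. Therefore,
\begin{equation}
|\tr A|=|\tr H|\le k\alpha.
\label{eq:trace}
\end{equation}

(ii) A cooperative network has $\tr(A^2)=\sum_{i,j}a_{ij}a_{ji}\ge0$. Since $\tr(D^2)=\tr(A^2)$ and $H$ has rank at most $2k$,
\[
\|D\|_{\rm F}^2=2\|H\|_{\rm F}^2-\tr(D^2)\le4k\alpha^2.
\]
By (c) and \eqref{eq:nu},
\[
\frac nk\le m+\frac{4(T\alpha)^2}{\pi^2m^2}.
\]
The choice $m=\lceil(T\alpha)^{2/3}\rceil$ gives $n/k\le1+(1+4/\pi^2)(T\alpha)^{2/3}$, and $1+4/\pi^2<3/2$.

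(iii) Choose a unitary basis in which $D$ is upper triangular, with diagonal entries $\lambda_1,\dots,\lambda_n$. In this basis, let $F_\pm$ be the upper triangular matrices with real diagonal and $(F_\pm+F_\pm^*)/2=H_\pm$. The matrix $D-F_++F_-$ is triangular and skew-Hermitian, and hence diagonal. Thus
\[
D=F_+-F_-+\ii\diag(\operatorname{Im}\lambda_1,\dots,\operatorname{Im}\lambda_n).
\]
In both cases of (iii), we have $\sum_j|\operatorname{Im}\lambda_j|\le2k\alpha$. This is trivial for a real spectrum. For a Laplacian network, Weyl's inequality bounds $\sum_j|\lambda_j|$ by the sum of the singular values of $A$. That sum is at most $\sum_{i,j}|a_{ij}|=2|\tr A|$, and \eqref{eq:trace} applies.

Lemma~\ref{lem:weak} and \eqref{eq:nu} now give $\nu(D,3s)\le(4+4+2)k\alpha/s$. By (c),
\[
\frac nk\le m+\frac{30T\alpha}{\pi m}.
\]
With $m=\lceil\sqrt{30T\alpha/\pi}\rceil$, the right-hand side is at most $1+2\sqrt{30T\alpha/\pi}\le1+7\sqrt{T\alpha}$.
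\end{proof}

For a Laplacian network, $|\tr A|$ is the total edge weight. Part~(i) thus shows that the task controls a fixed fraction of the nodes, at all horizons, whenever the largest in- and out-strengths are comparable to their mean. The next example shows that Laplacian structure alone does not ensure this.

\begin{example}\label{ex:star}
Consider the directed star $\dot x_1=0$, $\dot x_j=\Lambda^j(x_1-x_j)$, $j=2,\dots,n$. Its adjoint trajectories are $y_j=c_je^{-\Lambda^jt}$ for $j\ge2$ and $y_1=c_1-\sum_{j\ge2}y_j$. As $\Lambda\to\infty$, the Gram matrix of the normalized functions $1,e^{-\Lambda^2t},\dots,e^{-\Lambda^nt}$ tends to $I$. Hence $W_1\succeq\frac23\sum_{j\ge2}W_j$ for large $\Lambda$. If two leaves attained the maximum in \eqref{eq:opt}, then $\tr(YW_1)$ would be at least $4/3$ times that maximum. Therefore $\kappa\le2$.
\end{example}

\begin{remark}
By Corollary~\ref{cor:balanced}, every ranking of the nodes of a weight-balanced Laplacian network is produced by some task. Agreement with a desired ranking is then informative only if the task was chosen independently or from a restricted family. The experiment in \cite{Sato} uses directed networks and a task of a special form, so the corollary does not apply to it directly. Theorems~\ref{thm:node} and~\ref{thm:structured} cover directed Laplacian dynamics, but we have not evaluated their bounds on those data.
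\end{remark}

\section{Extremal Networks}\label{sec:extremal}

In this section, we construct networks in which most nodes receive score zero for every task.

\begin{theorem}\label{thm:extremal}
Let $n\ge2$ and $m\ge1$ be integers, and let $T>0$. Each of the following classes contains an $n$-node network for which all attainable allocations are supported on one fixed set of $\lceil n/m\rceil$ nodes:
\begin{enumerate}
\item[(i)] networks with $\gamma\le\Gamma$, for any given $\Gamma>(m-1)\pi$;
\item[(ii)] cooperative networks with $\gamma\le60m^{3/2}$;
\item[(iii)] disjoint unions of directed paths with $\gamma\le m^2$.
\end{enumerate}
\end{theorem}

The proof occupies the next four subsections.

\subsection{Reduction to a single block}

Call a real square matrix $Q$ \emph{rigid} if it has a distinguished index $h$, its head, such that every nonzero solution of $\dot y=Qy$ satisfies $\|y_h\|>\|y_j\|$ for all $j\ne h$. The $1\times1$ zero matrix is rigid.

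Suppose that $A^\top$ is block diagonal with rigid blocks. If $h$ is the head of the block containing $j\ne h$, then $W_h-W_j$ is positive semidefinite and nonzero by \eqref{eq:adjoint}. Hence $\tr(YW_j)<\tr(YW_h)$ for all $Y\succ O$. By Lemma~\ref{lem:face}, every attainable allocation is supported on the heads.

We split the nodes into $\lceil n/m\rceil$ blocks of size at most $m$. The bounds in Theorem~\ref{thm:extremal} increase with $m$, and $\|A\|_1$ is the largest absolute row sum of $A^\top$. It therefore suffices to construct, for each $m\ge2$, rigid $m\times m$ matrices whose absolute row sums are at most $\Gamma/T$, $60m^{3/2}/T$, and $m^2/T$, respectively, and which have the required structure.

We index the nodes of a block by $0,\dots,m-1$, with head $0$. By \emph{amplifying the head by $\theta>1$}, we mean replacing $Q$ by $SQS^{-1}$ with $S=\diag(\theta,1,\dots,1)$. This multiplies $y_0$ by $\theta$, preserves the signs of the entries, and increases each absolute row sum by a factor of at most $\theta$.

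\subsection{Signed networks}

We use equally spaced frequencies, which are orthogonal on $[0,T]$. To realize them with minimal row sums, we use the Fourier series of the triangular wave, the device behind M.~Riesz's interpolation formula \cite{Riesz}:
\[
1-\frac{2\varphi}{\pi}=\sum_{r\in\mathbb Z,\ r\text{ odd}}c_r\cos(r\varphi)
\qquad(0\le\varphi\le\pi),
\]
where $c_r:=4/(\pi r)^2$ and $\sum_rc_r=1$. Since $c_r=c_{-r}$, it follows that
\begin{equation}
\left(1-\frac{2\varphi}{\pi}\right)\cos(j\varphi)
=\sum_{r\text{ odd}}c_r\cos((j+r)\varphi).
\label{eq:riesz}
\end{equation}

Put $d:=m-1$, and for $\ell=0,\dots,d$ let
\[
\varphi_\ell:=\frac{\pi\ell}{d},\qquad
\omega_\ell:=\frac{\pi(d-2\ell)}{T}.
\]
For $j\in\mathbb Z$, let $[j]\in\{0,\dots,d\}$ be the index congruent to $j$ or $-j$ modulo $2d$. Then $\cos(j\varphi_\ell)=\cos([j]\varphi_\ell)$, and $[j]$ has the same parity as $j$. For $j,j'\in\{0,\dots,d\}$, define
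\[
Q_{jj'}:=\frac{d\pi}{T}\,\ii^{\,1+j-j'}
\sum_{r\text{ odd},\ [j+r]=j'}c_r.
\]
The sum is empty unless $j-j'$ is odd, so $Q$ is real. Every absolute row sum equals $d\pi/T$. By \eqref{eq:riesz}, the vector $(\ii^{\,j}\cos(j\varphi_\ell))_{j=0}^d$ is an eigenvector of $Q$ with eigenvalue $\ii\omega_\ell$. These $m$ eigenvalues are distinct, so every solution has the form
\[
y_j(t)=\ii^{\,j}\sum_{\ell=0}^dz_\ell\cos(j\varphi_\ell)e^{\ii\omega_\ell t},
\qquad z_\ell\in\mathbb C.
\]
The frequencies differ by multiples of $2\pi/T$. Therefore,
\[
\|y_j\|^2=T\sum_\ell|z_\ell|^2\cos^2(j\varphi_\ell)
\le T\sum_\ell|z_\ell|^2=\|y_0\|^2,
\]
and $\|y_0\|>0$ for a nonzero solution. Amplifying the head by $\theta=\Gamma/(d\pi)>1$ gives a rigid matrix with absolute row sums at most $\Gamma/T$. This proves (i).

\subsection{Cooperative networks}

We again use orthogonal oscillations, and add one real mode that makes all entries positive. The size of this mode is controlled by spreading the oscillatory part evenly over the entries. For this purpose we use the Rudin--Shapiro signs \cite[Theorem~I]{Rudin}: there exist $\epsilon_1,\epsilon_2,\ldots\in\{\pm1\}$ such that
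\[
\left|\sum_{\ell=1}^{d}\epsilon_\ell e^{\ii\ell\varphi}\right|\le5\sqrt d
\qquad(d\ge1,\ \varphi\in\Real).
\]
Now fix $d:=\lfloor(m-1)/2\rfloor$. Summation by parts gives
\begin{equation}
\left|\sum_{\ell=1}^d\epsilon_\ell\,\ell\,e^{\ii\ell\varphi}\right|
\le5d^{3/2}+5\sum_{\ell=1}^{d-1}\sqrt\ell
\le\frac{25}{3}d^{3/2}\le3m^{3/2}.
\label{eq:rs}
\end{equation}

Let $\rho:=40m^{3/2}/T$ and $\zeta:=e^{2\pi\ii/m}$. Let $Q$ be the circulant matrix with eigenvectors $(\zeta^{j\ell})_{j=0}^{m-1}$ and eigenvalues
\[
\mu_0=\rho,\qquad
\mu_\ell=-\mu_{m-\ell}=\frac{2\pi\ii\,\epsilon_\ell\,\ell}{T}\quad(1\le\ell\le d),
\]
together with $\mu_{m/2}=0$ when $m$ is even. Its entries are
\[
Q_{jj'}=\frac1m\left(\rho-\frac{4\pi}{T}\sum_{\ell=1}^d
\epsilon_\ell\,\ell\sin\frac{2\pi(j-j')\ell}{m}\right).
\]
They are positive by \eqref{eq:rs}, since $12\pi<40$. Every row sum equals $\mu_0=\rho$.

A real solution has the form $y_j=f+f_j$, where
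\[
f(t)=z_0e^{\rho t},\qquad
f_j(t)=\sum_{\ell=1}^{m-1}z_\ell\zeta^{j\ell}e^{\mu_\ell t}.
\]
The numbers $\mu_1,\dots,\mu_{m-1}$ are distinct integer multiples of $2\pi\ii/T$. Thus $\|f_j\|^2=T\sum_{\ell\ge1}|z_\ell|^2=:b^2$ does not depend on $j$, and $|f_j(t)|\le b\sqrt{m/T}$. With $a:=\|f\|$, we also have
\[
\left(\int_0^T|f|\,{\rm d}t\right)^2
=\frac{z_0^2(e^{\rho T}-1)^2}{\rho^2}\le\frac{2a^2}{\rho}.
\]
It follows that $|\langle f,f_j\rangle|\le ab\sqrt{2m/(\rho T)}\le ab/4$, and hence
\[
\frac34(a^2+b^2)\le\|y_j\|^2\le\frac54(a^2+b^2)
\qquad\text{for all }j.
\]
Since $\frac94\cdot\frac34>\frac54$, amplifying the head by $3/2$ gives a rigid matrix. Its entries are positive and its row sums are at most $60m^{3/2}/T$. This proves (ii).

\subsection{Directed paths}

We use Markov's inequality in $L^2$ \cite{HST}, in a form that is easy to check. The derivative of the orthonormal Legendre polynomial of degree $j$ on $[0,T]$ has squared norm $2j(j+1)(2j+1)/T^2$. The sum of these numbers over $j<m$ is $m^2(m^2-1)/T^2$. By the Cauchy--Schwarz inequality, every nonzero polynomial $f$ of degree less than $m$ satisfies
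\[
\|\dot f\|<\frac{m^2}{T}\|f\|.
\]
Define $Q$ by $\dot y_j=(m^2/T)y_{j+1}$ for $j<m-1$ and $\dot y_{m-1}=0$. Each $y_j$ is a polynomial of degree less than $m$, and $y_0\ne0$ for a nonzero solution. Hence
\[
\|y_0\|>\|y_1\|\ge\dots\ge\|y_{m-1}\|,
\]
so $Q$ is rigid. This proves (iii) and completes the proof of Theorem~\ref{thm:extremal}.

\begin{remark}
The conclusion does not rely on disconnectedness. In the networks above, each node $j$ other than a head satisfies $\tr(YW_j)<\max_i\tr(YW_i)$ for all $Y\succeq O$ with $\tr Y=1$. Indeed, either the left-hand side is zero, or the head of its block has a larger value. By compactness, these inequalities persist under all sufficiently small perturbations of $A$. The networks in (i) and (ii) can thus be made strongly connected with an arbitrarily small increase of $\gamma$.
\end{remark}

\subsection{Sharp thresholds}

We now combine the two directions. Below, $\asymp$ denotes equality up to positive absolute constant factors.

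\begin{corollary}\label{cor:sharp}
Fix $n\ge2$, $T>0$, and $\Gamma>0$. The minimum of $\kappa(A,T)$ subject to $T\|A\|_1\le\Gamma$ is
\begin{enumerate}
\item[(i)] exactly $\lceil n/m\rceil$ over all networks, if $(m-1)\pi<\Gamma<m\pi$ for an integer $m$;
\item[(ii)] $\asymp1+n/(1+\Gamma)^{2/3}$ over cooperative networks;
\item[(iii)] $\asymp1+n/(1+\Gamma)^{1/2}$ over networks with real spectrum, and also over acyclic networks.
\end{enumerate}
Moreover, the infimum of $\gamma$ over the networks whose score is independent of the task equals $(n-1)\pi$. Over the classes in (ii) and (iii), this infimum is $\asymp n^{3/2}$ and $\asymp n^2$, respectively.
\end{corollary}
\begin{proof}
Acyclic networks have real spectrum, because their matrices are triangular after a permutation. The lower bounds thus follow from Theorems~\ref{thm:node} and~\ref{thm:structured} and from $\kappa\ge1$. The upper bounds follow from Theorem~\ref{thm:extremal}, with $m=\lfloor(\Gamma/60)^{2/3}\rfloor$ in (ii) and $m=\lfloor\sqrt\Gamma\rfloor$ in (iii). If this value of $m$ is zero, we use $\kappa\le n$ instead.

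If $\kappa=1$, Theorem~\ref{thm:node} with $m=n-1$ gives $\gamma\ge(n-1)\pi$. In the two subclasses, Theorem~\ref{thm:structured} gives $\gamma\ge(2(n-1)/3)^{3/2}$ and $\gamma\ge(n-1)^2/49$, respectively. Theorem~\ref{thm:extremal} with $m=n$ provides the matching networks.
\end{proof}

\section{Conclusions}\label{sec:conc}

\subsection{Summary}

We studied the set of W-AECS values generated by all positive definite tasks on a fixed network. A self-consistent task yields a score that satisfies a Bernstein-type inequality, and this forces the attainable set to have large dimension unless $T\|A\|_1$ is large. For general networks, the resulting bound is exact whenever the bound $\Gamma$ on $T\|A\|_1$ is not a multiple of $\pi$. For cooperative and real-spectrum networks, the bounds have exponents $2/3$ and $1/2$ and are optimal up to constants. A weight-balanced Laplacian network imposes no restriction on the score beyond feasibility.

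\subsection{Extension}

Unequal actuator gains can be treated in the same way. Suppose that the input matrix is $G\diag(\sqrt{p_1},\dots,\sqrt{p_n})$ for a positive diagonal matrix $G$. The substitution $x=G\tilde x$ restores unit gains and maps the set of tasks onto itself. Hence Theorems~\ref{thm:node} and~\ref{thm:structured} apply with $G^{-1}AG$ in place of $A$.

\subsection{Future Works}

The following questions remain open:
\begin{itemize}
\item For directed Laplacian networks, Theorem~\ref{thm:structured} gives $n/\kappa\le1+7\sqrt\gamma$, whereas Example~\ref{ex:star} uses exponentially separated weights. It is natural to ask whether the true growth of $n/\kappa$ is logarithmic in $\gamma$.
\item The tasks constructed here may be ill-conditioned. A description of the attainable set under a bound on the condition number of $M$, or for transitions estimated from data, would show how much of this freedom is available in applications.
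\end{itemize}

\begin{thebibliography}{99}

\bibitem{ST} K. Sato and S. Terasaki, ``Controllability scores for selecting control nodes of large-scale network systems,'' \emph{IEEE Trans. Autom. Control}, vol.~69, no.~7, pp.~4673--4680, 2024.

\bibitem{SK} K. Sato and R. Kawamura, ``Uniqueness analysis of controllability scores and their application to brain networks,'' \emph{IEEE Trans. Control Netw. Syst.}, vol.~12, no.~4, pp.~2568--2580, 2025.

\bibitem{Sato} K. Sato, ``Task-dependent weighted average energy controllability score for network intervention,'' arXiv:2603.25114, 2026.

\bibitem{SatoOp} K. Sato, ``Operational interpretation of controllability allocation scores via randomized interventions,'' arXiv:2611.12089, 2026.

\bibitem{SatoOED} K. Sato, ``Relationship between controllability scoring and optimal experimental design,'' arXiv:2602.11921, 2026.

\bibitem{Puk} F. Pukelsheim, \emph{Optimal Design of Experiments}. SIAM, 2006.

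\bibitem{DLY} H. Dette, X. Liu, and R.-X. Yue, ``Design admissibility and de la Garza phenomenon in multi-factor experiments,'' arXiv:2003.09493, 2020.

\bibitem{PZB} F. Pasqualetti, S. Zampieri, and F. Bullo, ``Controllability metrics, limitations and algorithms for complex networks,'' \emph{IEEE Trans. Control Netw. Syst.}, vol.~1, no.~1, pp.~40--52, 2014.

\bibitem{HS} P. Hartman and G. Stampacchia, ``On some non-linear elliptic differential-functional equations,'' \emph{Acta Math.}, vol.~115, pp.~271--310, 1966.

\bibitem{LY} A. Lasota and J. A. Yorke, ``Bounds for periodic solutions of differential equations in Banach spaces,'' \emph{J. Differential Equations}, vol.~10, pp.~83--91, 1971.

\bibitem{GK} I. C. Gohberg and M. G. Krein, \emph{Theory and Applications of Volterra Operators in Hilbert Space}. American Mathematical Society, 1970.

\bibitem{Ran} N. Randrianantoanina, ``Hilbert transform associated with finite maximal subdiagonal algebras,'' \emph{J. Austral. Math. Soc. Ser. A}, vol.~65, pp.~388--404, 1998.

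\bibitem{Riesz} M. Riesz, ``Eine trigonometrische Interpolationsformel und einige Ungleichungen f\"ur Polynome,'' \emph{Jahresber. Deutsch. Math.-Verein.}, vol.~23, pp.~354--368, 1914.

\bibitem{Rudin} W. Rudin, ``Some theorems on Fourier coefficients,'' \emph{Proc. Amer. Math. Soc.}, vol.~10, pp.~855--859, 1959.

\bibitem{HST} E. Hille, G. Szeg\H{o}, and J. D. Tamarkin, ``On some generalizations of a theorem of A. Markoff,'' \emph{Duke Math. J.}, vol.~3, pp.~729--739, 1937.

\end{thebibliography}

\end{document}
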